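# The Price of an Unknown Switching Cost in Comparator Adaptive Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Cutkosky and Paschalidis showed that a switching cost of known weight $\lambda$ preserves the optimal comparator adaptive rates: $|u|\sqrt{T\log|u|}$ on an unconstrained domain, and $\sqrt{T\cdot\mathrm{KL}}$ with experts. We prove that no single algorithm has these rates for every weight, and we find the rates that replace them. If the regret against the initial guess must be $O((1+\lambda)^p\sqrt T)$ for all $\lambda$, where $p\ge1$, then the optimal rates are $|u|^{2p/(2p-1)}\sqrt T$ and $\mathrm{KL}^{p/(2p-1)}\sqrt T$, even when the true weight is zero. These are cases of a general trade-off, for which we give matching upper and lower bounds. We also show that every unconstrained algorithm with the usual optimal rate can lose an amount exponential in $T$ once the weight exceeds an explicit constant. The main tool is a curvature inequality that holds jointly in the comparator and the weight.

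## 1 Introduction

In *Online Linear Optimization* (OLO) with switching cost, an agent chooses $x_t$ in a convex domain $\mathcal X$, observes a gradient $g_t$, and pays for both its linear loss and its movement. Against a comparator $u\in\mathcal X$ and at a weight $\lambda\ge0$, its *augmented regret* is

$$
\mathrm{Reg}_T(u,\lambda)=\sum_{t=1}^T\langle g_t,x_t-u\rangle+\lambda\sum_{t=1}^{T-1}\|x_{t+1}-x_t\|.
$$

For $\mathcal X=\mathbb R$ and $|g_t|\le1$, Zhang, Cutkosky and Paschalidis [ZCP22c, Theorem 1] give an algorithm that takes $\lambda$ and a hyperparameter $C>0$ as inputs and guarantees

$$
\mathrm{Reg}_T(u,\lambda)\le\sqrt{(4\lambda+2)T}\Big[C+|u|\Big(\sqrt{4\log(1+|u|/C)}+2\Big)\Big].\tag{1}
$$

The dependence on each of $u$, $\lambda$ and $T$ has the optimal order. They also obtain a root KL bound for *Learning with Expert Advice* (LEA).

Gradient descent keeps one advantage over (1). Without being told the weight, it guarantees $O((1+\lambda+u^2)\sqrt T)$ for all $\lambda$ at once. This is useful because the weight is often a quantity in the analysis that the agent never sees. In online learning with memory and in nonstochastic control [AHM15, ABH+19], for example, it bounds the lasting effect of past actions.

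Can we have both advantages, with a single algorithm whose regret is $O_\lambda(|u|\sqrt{T\log|u|})$ for every $\lambda$? We show that we cannot, however quickly the hidden constant grows with $\lambda$. We then determine how close one can come.

### 1.1 Contribution

We consider algorithms that do not know $\lambda$, and whose regret against the initial guess must be at most $C(\lambda)\sqrt{(1+2\lambda)T}$ for every $\lambda$. The user chooses the function $C$, normalized by $C(0)=1$.

1. For one-dimensional unconstrained OLO, the optimal regret against a distant comparator has order
$$
|u|\sqrt{2T\Big(\log|u|+2\int_0^\infty\log_+\frac{|u|}{C(\lambda)}\,d\lambda\Big)}.
$$
The lower bound applies at weight zero, and an explicit algorithm matches it at every horizon. For rapidly growing $C$, the displayed constant is asymptotically exact (Section 2.3).

2. If an algorithm has regret about $K|u|\sqrt{T\log(|u|T)}$ without switching costs, then its worst-case loss is $e^{\Omega(T)}$ at every positive weight $\lambda>(K^2-2)/4$ (Section 2.4).

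3. On any polyhedral domain and in any norm, we characterize the functions of $(u,\lambda)$ that a single anytime algorithm can attain as its asymptotic coefficient of $\sqrt T$ (Section 2.5).

4. For LEA, the optimal dependence on the divergence is $\sqrt{(1+2\lambda^*)T\cdot\mathrm{KL}}$, where $\lambda^*$ solves $C(\lambda^*)=\sqrt{\mathrm{KL}}$ (Section 3).

### 1.2 Related work

**Comparator adaptivity with switching cost.** The first such algorithm is from [ZCP22a], and [ZCP22c] improved its logarithmic factor. Qiu et al. [QJEZ26] and Jacobsen et al. [JEQZ26] obtain dynamic and strongly adaptive bounds for time-varying weights. They can dispense with a prior bound on the weights by doubling, because each weight is revealed before the move that it prices. To our knowledge, the trade-off for an agent without this information has not been studied.

**Lower bounds.** The price of comparator adaptivity without switching costs is established in [SM12, Ora13, ZCP22b]. Minimax bounds for a given weight or switching budget appear in [GVW10, AT18, WWYZ21]. Azimzadeh and Bayraktar [AB26] study a given cost per switch against an adversary that sees the sampled expert. Closest to our question is [ZCP22c, Section 2.1], which observes that the movement alone cannot obey a comparator adaptive bound. Our lower bounds also cover algorithms that pay for their movement out of their gains.

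**Differential equations and regularizers.** Differential equations describe optimal regret trade-offs and anytime strategies without switching costs in [AP13, HLPR20, ZCP22b]. Near-optimal regularizers for general OLO problems are constructed in [SST11, GSJ24]. Our characterization is in the same spirit, with the weight as an additional coordinate of the comparator. In the upper bounds, the growth of the regularizer cancels the stability terms, as in [JC22]. Our LEA regularizer is modeled on the root-logarithmic one of [NBC+21].

**Transaction costs.** The random gradients in our lower bounds come from option pricing. Boyle and Vorst [BV92] and Kusuoka [Kus95] showed that transaction costs inflate the effective variance of a binomial market, which can be seen through a positively correlated random walk. Lemma A.1 is an additive version of their construction.

### 1.3 Notation

Logarithms are natural, $y_+=\max\{y,0\}$ and $\log_+y=(\log y)_+$. We write $m_t=\|x_{t+1}-x_t\|$ and $m_0=0$. The simplex $\Delta(d)$ has vertices $e_1,\ldots,e_d$. For a convex function $r$ of one variable, $r'$ is the right derivative and $r''$ is the second derivative, which exists almost everywhere (a.e.).

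## 2 OLO with unknown switching cost

We focus on $\mathcal X=\mathbb R$, but state the definitions and two of the lemmas more generally for later use. Complete proofs are in the appendix.

### 2.1 The setting

Let $\mathcal X\subset\mathbb R^d$ be a polyhedron with at least two points, and let $\|\cdot\|$ be any norm. Gradients satisfy $\|g_t\|_*\le1$; a Lipschitz constant $G$ is handled by dividing the gradients and the weight by $G$. An algorithm maps $g_1,\ldots,g_{t-1}$ to $x_t$, and knows neither $\lambda$ nor $T$. Define its worst-case regret and its *profile* by

$$
\rho_T(u,\lambda)=\sup_{g_1,\ldots,g_T}\mathrm{Reg}_T(u,\lambda),\qquad P(u,\lambda)=\limsup_{T\to\infty}\frac{\rho_T(u,\lambda)}{\sqrt T}.
$$

Using zero gradients, we see that $\rho_T$ is nonnegative and nondecreasing in $T$. Both $\rho_T$ and $P$ are nondecreasing in $\lambda$. Since $\mathrm{Reg}_T$ is affine in the pair $(u,\lambda)$, both are also *jointly convex*. This already signals a difficulty, because the known-weight rate $|u|\sqrt\lambda$ is not jointly convex.

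Our lower bounds for this setting extend to the expected regret of randomized algorithms. Replacing each prediction by its mean preserves the expected linear loss and can only reduce the movement.

A *loss budget* is a function $A(\lambda)=C(\lambda)\sqrt{1+2\lambda}$, where $C$ is continuous on $[0,\infty)$, $C(0)=1$, and $A(\lambda)/(1+2\lambda)$ is nondecreasing. Thus the budget grows at least as fast as that of gradient descent. On $\mathbb R$, the condition $C(0)=1$ is only a normalization, since predictions can be rescaled.

Both $A$ and $C$ are increasing bijections onto $[1,\infty)$. For $x,y\ge1$, let

$$
\ell(x)=1+2C^{-1}(x),\qquad J(y)=\int_1^y\frac{\ell(x)}x\,dx=\log y+2\int_0^\infty\log_+\frac y{C(\lambda)}\,d\lambda.
$$

The function $\ell(x)$ increases to infinity, while $\ell(x)/x^2$ is nonincreasing.

### 2.2 Budget-adjusted regularizer

We use *Follow the Regularized Leader* (FTRL).

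> **Algorithm 1.** Given a regularizer $\psi$, predict
> $$x_t=\operatorname*{argmin}_{x\in\mathcal X}\Big\{2\sqrt t\,\psi(x)+\sum_{i<t}\langle g_i,x\rangle\Big\}.$$

For $\mathcal X=\mathbb R$, take $\psi=B-1$, where $B$ is an even solution of

$$
B''=\kappa(B),\quad B(0)=1,\quad B'(0)=0,\qquad\text{with}\quad\kappa(b)=\frac{1+2A^{-1}(b)}b.\tag{2}
$$

At position $x$, this algorithm is as cautious as if the weight were $A^{-1}(B(x))$. The cost at smaller weights is covered by its gains, and the cost at larger weights is covered by the budget. For $A(\lambda)=1+2\lambda$ we get $\psi(x)=x^2/2$, which is the dual averaging form of gradient descent.

### 2.3 The optimal trade-off

**Theorem 1.** *Let $\mathcal X=\mathbb R$, and let $A$ be any loss budget.*

*(a) Algorithm 1 with the regularizer (2) guarantees, for all $T$, $u$ and $\lambda$,*
$$
\mathrm{Reg}_T(u,\lambda)\le\sqrt T\Big[A(\lambda)+5|u|\sqrt{J(2+2|u|)}\Big].
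$$

*(b) If an algorithm satisfies $P(0,\lambda)\le A(\lambda)$ for all $\lambda$, then for all $|u|\ge5$,*
$$
P(u,0)\ge\tfrac1{200}\,|u|\sqrt{J(|u|)}.
$$

*(c) Suppose $\ell(y)=o(J(y))$ as $y\to\infty$. Then, as $|u|\to\infty$, the constant in (b) improves to $\sqrt2-o(1)$. Moreover, some algorithm has $P(u,\lambda)\le A(\lambda)+\psi(u)$ for all $u,\lambda$, where $\psi(0)=0$ and $\psi(u)\le(\sqrt2+o(1))|u|\sqrt{J(|u|)}$.*

Parts (a) and (b) match up to an absolute constant, since $J(3y)\le J(3)+9J(y)$. Here are some examples.

| Loss budget $A(\lambda)$ | Optimal $P(u,0)$ as $u\to+\infty$ |
|---|---|
| $1+2\lambda$ | $\Theta(u^2)$ |
| $(1+2\lambda)^p$, for fixed $p\ge1$ | $\Theta(u^{2p/(2p-1)})$ |
| $e^\lambda\sqrt{1+2\lambda}$ | $(\sqrt2+o(1))\,u\log u$ |
| $\exp(e^\lambda-1)\sqrt{1+2\lambda}$ | $(2+o(1))\,u\sqrt{\log u\cdot\log\log u}$ |

We note three consequences.

1. For every budget, $J(y)/\log y\to\infty$. The rate in (1) is therefore never attained.
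2. If the linear loss and the movement are each $O(\sqrt T)$, then the first row applies after rescaling. No such algorithm improves on the $u^2$ rate of gradient descent.
3. The prices of different weights accumulate. The most expensive single weight would suggest $\max_\lambda(1+2\lambda)\log(u/C(\lambda))$ in place of $J(u)$, and this can be too small by an unbounded factor. For example, fix a large $u$ and let $\ell(x)=\log u/\log(u/x)$ on $[1,u/e]$. The maximum is then $O(\log u)$, while $J(u)\ge\log u\cdot\log\log u$.

**Proof sketch of Theorem 1.** The upper bound comes from a condition on the regularizer.

**Lemma 2.1.** *Let $\psi$ be twice continuously differentiable, convex and superlinear on $\mathcal X$, with minimum zero. Suppose that for all $x\in\mathcal X$, $v\in\mathbb R^d$ and $\lambda\ge0$,*
$$
\big(A(\lambda)+\psi(x)\big)\,v^\top\nabla^2\psi(x)v\ge(1+2\lambda)\|v\|^2.\tag{3}
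$$
*Then Algorithm 1 has $\mathrm{Reg}_T(u,\lambda)\le\sqrt T\,[A(\lambda)+3\psi(u)]$ for all $T,u,\lambda$.*

Superlinearity is vacuous when $\mathcal X$ is bounded. The main step of the lower bound shows that the profile of *every* algorithm satisfies a similar inequality. It holds even along lines on which the weight varies.

**Lemma 2.2.** *Suppose $P$ is finite on a segment $z(s)=(u_0+sv,\lambda_0+sb)$ in $\mathcal X\times[0,\infty)$. Then $r(s)=P(z(s))$ satisfies*
$$
r(s)\,r''(s)\ge\big(1+2(\lambda_0+sb)\big)\|v\|^2\quad\text{for a.e. }s.\tag{4}
$$

We apply this to the segment from $(0,\lambda)$ to $(w,0)$. One endpoint is controlled by the budget, and the other is the regret that we want to bound.

**Lemma 2.3.** *Under the assumption of Theorem 1(b), let $\beta(y)=P(y,0)/y$. If $C(\lambda)\le v\le w$, then*
$$
\beta(w)\ge\sqrt{\beta(v)^2+2(1+2\lambda)\log(w/v)}-3\sqrt{1+2\lambda}.
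$$

Chaining this inequality over geometrically increasing weights produces the integral $J$.

### 2.4 Underestimating the weight

Underestimating $\lambda$ by a constant factor costs gradient descent only a constant factor. For an optimal comparator adaptive algorithm, the cost can be exponential.

**Theorem 2.** *Suppose that for some constants $K,c>0$, an algorithm on $\mathbb R$ satisfies*
$$
\rho_T(u,0)\le c\sqrt T+|u|\sqrt T\Big(K\sqrt{\log(1+|u|T)}+c\Big)\quad\text{for all }u,T.
$$
*For every $\lambda>0$ with $2+4\lambda>K^2$, there is $\gamma>0$ such that $\rho_T(0,\lambda)\ge e^{\gamma T}$ for all large $T$.*

The algorithm behind (1), tuned for a weight $\lambda_0$, has $K^2=16\lambda_0+8$. Its worst-case loss is thus $O(\sqrt T)$ at weight $\lambda_0$, and exponential at every weight above $4\lambda_0+3/2$. Multiplying the predictions of an algorithm by a positive constant changes $c$ but not $K$. This explains why scaling on the primal space alone could not replace the dual space scaling of [ZCP22c].

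### 2.5 Extensions

**General domains.** Inequality (4) turns out to be the only obstruction. Let $I\subset[0,\infty)$ be a closed interval of weights, possibly unbounded, and let $\mathcal Z=\mathcal X\times I$. Call $R:\mathcal Z\to(0,\infty)$ *admissible* if it is continuous and convex, and its restriction to every segment satisfies (4).

**Theorem 3.** *Let $F:\mathcal Z\to\mathbb R$. There is an algorithm with $P\le F$ on $\mathcal Z$ if and only if $F\ge R$ for some admissible $R$.*

The algorithm runs FTRL over pairs $(u,\lambda)$, with regularizer $\sqrt t\,R$ plus lower order terms. In each round it finds the comparator and weight at which its bound is closest to failing, and plays that comparator.

**Observed weights.** The polynomial price remains if the weights vary with time and are revealed just after they are charged. Suppose the move from $x_t$ to $x_{t+1}$ costs $\lambda_tm_t$, where $\lambda_t\ge0$ is revealed as soon as $x_{t+1}$ is chosen.

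**Proposition 4.** *Fix $T$ and $\lambda\in[2/T,2T]$. Suppose a deterministic algorithm on $\mathbb R$ with $x_1=0$ guarantees $\sum_tg_tx_t+\sum_t\lambda_tm_t\le A(\lambda)\sqrt T$ whenever $\sum_t\lambda_t\le\lambda T$. Then on some sequence with all weights zero, its regret against $u=3A(\lambda)/\sqrt\lambda$ is at least $u\sqrt{\lambda T}/6$.*

For $A(\lambda)=(1+2\lambda)^p$ and $\lambda\ge1$, this is again $\Omega(u^{2p/(2p-1)}\sqrt T)$.

## 3 LEA with unknown switching cost

Now let $\mathcal X=\Delta(d)$, with $\|g_t\|_\infty\le1$ and movement measured in the $L_1$ norm. The initial guess is a prior $\pi$ with full support. For a known weight, [ZCP22c, Theorem 2] implies augmented regret $O(\sqrt{(1+\lambda)T(1+\mathrm{KL}(u\|\pi))})$. For an unknown weight, the answer is expressed by

$$
H(x)=x\sqrt{\ell(x)}=A(C^{-1}(x)),\qquad x\ge1.
$$

**Theorem 5.** *Let $A$ be any loss budget.*

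*(a) For every $d$ and $\pi$, Algorithm 1 with the regularizer from Appendix C guarantees, for all $T,u,\lambda$,*
$$
\mathrm{Reg}_T(\pi,\lambda)\le A(\lambda)\sqrt T,\qquad\mathrm{Reg}_T(u,\lambda)\le\sqrt T\Big[A(\lambda)+24H\Big(\sqrt{2+\mathrm{KL}(u\|\pi)}\Big)\Big].
$$

*(b) Let $\pi$ be uniform, and let $d$ exceed an absolute constant. If an algorithm has $P(\pi,\lambda)\le A(\lambda)$ for all $\lambda$, then*
$$
\max_iP(e_i,0)\ge\tfrac19H\big(\sqrt{\log d}\big).
$$

The bounds match because $\mathrm{KL}(e_i\|\pi)=\log d$. The budget $(1+2\lambda)^p$ gives the rate $\mathrm{KL}^{p/(2p-1)}$, and $C(\lambda)=e^\lambda$ gives $\sqrt{\mathrm{KL}\cdot\log\mathrm{KL}}$. No budget gives $\sqrt{\mathrm{KL}}$. In particular, the stronger $\sqrt{\mathrm{TV}\cdot\mathrm{KL}}$ bound of [ZCP22c] also requires information about the weight.

## 4 Conclusion

The optimal rates of [ZCP22c] cannot hold for all switching cost weights at once. We have found the rates that can, for both OLO and LEA, and characterized the attainable asymptotic bounds on polyhedral domains. Two questions remain.

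- Theorems 1(c) and 3 allow an $o(\sqrt T)$ term that depends on $(u,\lambda)$. Can their exact constants be attained at every horizon?
- What is the full trade-off in the model of Proposition 4, for which we proved only a lower bound?

# Appendix

**Organization.** Appendix A proves the results of Sections 2.3 and 2.4. Appendix B proves those of Section 2.5, and Appendix C treats LEA. The upper bound in Theorem 1(c) uses Theorem 3, whose proof does not depend on Theorem 1.

## A Details on 1D OLO

### A.1 A correlated random walk

The following walk has variance $1+2\lambda$ per round, yet no strategy profits from it in expectation after paying for its movement.

**Lemma A.1.** *Fix $\lambda\ge0$. For all large $n$, there is a finitely supported random sequence $\xi\in[-1,1]^n$, with the same law as $-\xi$, that has the following properties.*

*(i) If each $y_t$ is a real function of $\xi_1,\ldots,\xi_{t-1}$, then*
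$$
\mathbb E\sum_{t\le n}\xi_ty_t\le\lambda\,\mathbb E\sum_{t<n}|y_{t+1}-y_t|.
$$

*(ii) As $n\to\infty$, $n^{-1/2}\sum_t\xi_t$ has bounded second moment and converges in law to $\mathcal N(0,1+2\lambda)$.*

*Proof.* Let $k=\lceil\lambda\rceil+1$, and let $\xi_1$ be a uniform sign. For $2\le t\le n-k$, set $\xi_t=-\xi_{t-1}$ with probability $1/(2+2\lambda)$, independently of the past, and $\xi_t=\xi_{t-1}$ otherwise. Set each of the last $k$ entries to $\lambda\xi_{n-k}/k$.

Let $Y_t=\mathbb E[\sum_{s>t}\xi_s\mid\xi_1,\ldots,\xi_t]$. For $2\le t\le n-k$, the conditional mean of $\xi_t$ is $\frac\lambda{1+\lambda}\xi_{t-1}$. Backward induction gives $Y_t=\lambda\xi_t$ for $1\le t\le n-k$. Hence $|Y_t|\le\lambda$ for all $t$, and $Y_0=0$. Summation by parts yields

$$
\mathbb E\sum_t\xi_ty_t=\mathbb E\sum_{t<n}(y_{t+1}-y_t)Y_t,
$$

which proves (i).

The martingale $\xi_1+\cdots+\xi_t+Y_t$ has bounded increments and ends at $\sum_t\xi_t$. For $2\le t\le n-k$, its increment is $(1+\lambda)\xi_t-\lambda\xi_{t-1}$, with conditional variance $(1+\lambda)^2-\lambda^2=1+2\lambda$. This bounds the second moment, and the martingale central limit theorem completes (ii). ∎

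### A.2 Proof of Lemma 2.1

Fix $\lambda$ and let

$$
\eta_t=\frac{A(\lambda)+\psi(x_t)+\psi(x_{t+1})}{1+2\lambda}.
$$

By (3) and convexity, $\psi$ is $1/\eta_t$-strongly convex on the segment $[x_t,x_{t+1}]$.

**Step 1: the movement.** The point $x_t$ minimizes $\psi-\langle\theta_t,\cdot\rangle$, where $\theta_t=-\sum_{i<t}g_i/(2\sqrt t)$. We have

$$
\|\theta_{t+1}-\theta_t\|_*\le\frac1{2\sqrt{t+1}}+\frac{t-1}2\Big(\frac1{\sqrt t}-\frac1{\sqrt{t+1}}\Big)\le\frac3{4\sqrt t}.
$$

The optimality of $x_t$ and $x_{t+1}$ gives $m_t^2/\eta_t\le\langle\theta_{t+1}-\theta_t,x_{t+1}-x_t\rangle$. Therefore $m_t\le3\eta_t/(4\sqrt t)$.

**Step 2: the regret.** Let $F_t(x)=2\sqrt t\,\psi(x)+\sum_{i<t}\langle g_i,x-x_i\rangle$ and $a_t=2(\sqrt{t+1}-\sqrt t)$. Since $x_t$ minimizes $F_t$,

$$
F_{t+1}(x_{t+1})-F_t(x_t)\ge\frac{\sqrt t\,m_t^2}{\eta_t}-m_t+a_t\psi(x_{t+1})\ge-\frac{\eta_t}{4\sqrt t}+a_t\psi(x_{t+1}).
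$$

Sum over $t$, use $F_1(x_1)=0$ and $F_{T+1}(x_{T+1})\le F_{T+1}(u)$, and add the movement. This gives

$$
\mathrm{Reg}_T(u,\lambda)\le2\sqrt{T+1}\,\psi(u)+\sum_{t=1}^T\Big[\frac{(1+3\lambda)\eta_t}{4\sqrt t}-a_t\psi(x_{t+1})\Big].
$$

Now $(1+3\lambda)\eta_t/4\le\frac38[A(\lambda)+\psi(x_t)+\psi(x_{t+1})]$, and $\psi(x_1)=0$. The total coefficient of each $\psi(x_{t+1})$ is at most $3/(4\sqrt t)-a_t$. This is negative because $a_t\sqrt t\ge2(\sqrt2-1)>3/4$. The remaining terms are at most $3\sqrt T\psi(u)+\frac34\sqrt TA(\lambda)$. ∎

### A.3 Proof of Lemma 2.2

Assume $v\ne0$, as the claim is otherwise trivial. Since $r$ is convex, at almost every interior point it has a second order expansion with coefficient $r''$. Shift such a point to $s=0$, and write

$$
r(s)=r_0+r_1s+\tfrac12r_2s^2+o(s^2).
$$

We must show $r_0r_2\ge(1+2\lambda_0)\|v\|^2$.

**Step 1: extending a bad history.** Fix $c,K>0$, and let $\chi$ be the projection of $\mathbb R$ onto $[-K,K]$. Take $a>0$ so small that $[-aK,aK]$ lies in the interior of the parameter interval. Let $\lambda'=\lambda_0-aK|b|\ge0$ be the least weight on this part of the segment, and let $\sigma=\sqrt{1+2\lambda'}$. Choose $w$ with $\|w\|_*=1$ and $\langle w,v\rangle=\|v\|$.

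Fix any $g_1,\ldots,g_T$. Append $n=\lceil a^2c^2T\rceil$ gradients $g_{T+t}=-\xi_tw$, with $\xi$ from Lemma A.1 at weight $\lambda'$. We evaluate the regret at the random point $z(S)$, where

$$
Z_n=\frac{\sum_t\xi_t}{\sigma\sqrt n},\qquad S=a\chi(Z_n).
$$

The weight at $z(S)$ is at least $\lambda'$. With $y_t=\langle w,x_{T+t}-u_0\rangle$, it follows that

$$
\mathrm{Reg}_{T+n}(z(S))\ge\mathrm{Reg}_T(z(S))+S\|v\|\sum_t\xi_t+\Big[\lambda'\sum_{t<n}|y_{t+1}-y_t|-\sum_t\xi_ty_t\Big].
$$

The bracket has nonnegative expectation by Lemma A.1(i). The function $\mathrm{Reg}_T(z(\cdot))$ is deterministic and affine, and $\mathbb ES=0$ by symmetry. Take expectations and then the supremum over the first $T$ gradients:

$$
\mathbb E\,\rho_{T+n}(z(S))\ge\rho_T(z(0))+a\sigma\|v\|\sqrt n\;\mathbb E[Z_n\chi(Z_n)].\tag{5}
$$

**Step 2: taking limits.** The convex functions $\rho_N(z(\cdot))/\sqrt N$ have pointwise upper limit $r$, which is continuous on $[-aK,aK]$. Linear interpolation on a fine finite grid shows that they are at most $r+o(1)$ uniformly on this interval.

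Divide (5) by $\sqrt T$, and let $T\to\infty$ along a sequence that attains $P(z(0))$. For a standard normal $Z$, Lemma A.1(ii) gives

$$
\sqrt{1+a^2c^2}\;\mathbb E\,r(a\chi(Z))\ge r_0+a^2c\sigma\|v\|\,\mathbb E[Z\chi(Z)].
$$

Subtract $r_0$, divide by $a^2/2$ and let $a\to0$. Then let $K\to\infty$. We obtain

$$
c^2r_0+r_2\ge2c\sqrt{1+2\lambda_0}\,\|v\|\qquad\text{for all }c>0.
$$

This forces $r_0>0$, and optimizing over $c$ proves the claim. ∎

### A.4 Proof of Lemma 2.3

We may assume $v<w$ and $P(w,0)<\infty$. Let $\sigma=\sqrt{1+2\lambda}$, and define $r(y)=P(y,(1-y/w)\lambda)$ on $[0,w]$. This function is finite by convexity, and Lemma 2.2 gives

$$
r(y)r''(y)\ge\sigma^2(1-y/w)\quad\text{a.e.}\tag{6}
$$

For $y\in[v,w)$, put $q(y)=r'(y)+\sigma$. Since $r(0)\le C(\lambda)\sigma\le v\sigma$, convexity yields

$$
r(y)\le r(0)+yr'(y)\le yq(y).
$$

In particular $q(v)\ge r(v)/v\ge\beta(v)\ge0$, using the monotonicity of $P$ in the weight. By (6), $qq'\ge\sigma^2(1/y-1/w)$ a.e. As $q^2$ is nondecreasing, integration gives

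$$
q(y)^2\ge\beta(v)^2+2\sigma^2\big(\log(y/v)-1\big).
$$

This also holds on $(0,v)$ if we define $q=\beta(v)$ there. Writing $D=\sqrt{\beta(v)^2+2\sigma^2\log(w/v)}$, we get

$$
q(y)\ge D-\sigma\sqrt{2+2\log(w/y)}\qquad\text{on }(0,w).
$$

The average of $\log(w/y)$ over $(0,w)$ is 1. By Jensen's inequality, the average of $q$ is at least $D-2\sigma$. Finally,

$$
w\beta(w)=r(w)\ge r(v)+\int_v^wr'\ge\int_0^wq-w\sigma\ge w(D-3\sigma).\qquad∎
$$

### A.5 Proof of Theorem 1

**Step 1: the regularizer satisfies (3).** The function $\kappa$ is continuous and nonincreasing on $[1,\infty)$, with $1/b\le\kappa(b)\le1$. Hence (2) has a global solution on $[0,\infty)$, which we extend evenly. It is convex. It is also superlinear, since $(B')^2=2\int_1^B\kappa\ge2\log B$.

For all $b\ge1$ and $\lambda\ge0$,

$$
\max\{A(\lambda),b\}\,\kappa(b)\ge1+2\lambda.\tag{7}
$$

For $b\ge A(\lambda)$ this follows from the definition of $\kappa$. For $b<A(\lambda)$ it follows from $\kappa(b)\ge\kappa(A(\lambda))$. Since $A(\lambda)+\psi\ge\max\{A(\lambda),B\}$, condition (3) holds.

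**Step 2: the size of the regularizer.** Fix $u$, and choose $x\ge1$ with $B(u)=x\sqrt{\ell(x)}$. The substitution $b=y\sqrt{\ell(y)}$ gives $\int_1^{B(u)}\kappa=J(x)+(\ell(x)-1)/2$. Thus

$$
E:=1+B'(u)^2=2J(x)+\ell(x).
$$

Let $\bar u=\sqrt{1+u^2}$. By convexity and Cauchy–Schwarz, $B(u)\le1+|uB'(u)|\le\bar u\sqrt E$.

For $K>1$, put $w=K\bar u$. Monotonicity of $\ell$ gives $J(x)\le J(w)+\ell(x)\log(x/w)$. Using $1+\log y\le y$,

$$
E\le2J(w)+\frac{\ell(x)x^2}{w^2}=2J(w)+\frac{B(u)^2}{w^2}\le2J(w)+\frac E{K^2}.
$$

Consequently,

$$
\psi(u)\le|u|\sqrt E\le|u|\sqrt{\frac{2J(K\bar u)}{1-K^{-2}}}.\tag{8}
$$

Taking $K=2$ and applying Lemma 2.1 proves (a).

**Step 3: chaining.** By reflection, it suffices to prove the lower bounds for $u\ge5$. We may assume $P(u,0)<\infty$.

Fix $\gamma>1$. For $j\ge0$, define $\lambda_j$ by $1+2\lambda_j=\gamma^{2j}$, and let $y_j=C(\lambda_j)$. Let $n$ be the last index with $y_n\le u$, and redefine $y_{n+1}=u$. Apply Lemma 2.3 with $(\lambda,v,w)=(\lambda_j,y_j,y_{j+1})$ for $j=0,\ldots,n$. For $a\ge0$, the map $s\mapsto\sqrt{s^2+a}$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. Induction therefore gives

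$$
\beta(u)\ge\Big(2\sum_{j=0}^n\gamma^{2j}\log\frac{y_{j+1}}{y_j}\Big)^{1/2}-3\sum_{j=0}^n\gamma^j.
$$

On $[y_j,y_{j+1}]$ we have $\ell\le\gamma^{2j+2}$. Also $\gamma^{2n}\le\ell(u)$. Hence

$$
\beta(u)\ge\frac{\sqrt{2J(u)}}\gamma-\frac{3\gamma}{\gamma-1}\sqrt{\ell(u)}.\tag{9}
$$

**Step 4: absorbing the last term.** Choose $\lambda$ with $C(\lambda)=u/5$. Take $r$ and $\sigma$ as in (6) with $w=u$, and let $M=\max\{A(\lambda),P(u,0)\}$. Since $0\le r\le M$,

$$
M\ge\frac{r(0)+r(u)}2-r(u/2)\ge\int_0^u\frac{\min\{y,u-y\}}2\cdot\frac{\sigma^2(1-y/u)}M\,dy=\frac{\sigma^2u^2}{16M}.
$$

Thus $M\ge\sigma u/4>A(\lambda)$, so $M=P(u,0)$. It follows that

$$
\beta(u)\ge\tfrac14\sqrt{\ell(u/5)}\ge\tfrac1{20}\sqrt{\ell(u)}.
$$

Now (9) with $\gamma=2$ gives $121\beta(u)\ge\sqrt{J(u)/2}$, which proves (b).

**Step 5: the exact constant.** Suppose $\ell=o(J)$. The lower bound in (c) follows from (9) by letting $u\to\infty$ and then $\gamma\to1$.

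Next, $d\log J/d\log y=\ell/J\to0$, so $J(K\bar u)\sim J(|u|)$ for each fixed $K$. Letting $|u|\to\infty$ and then $K\to\infty$ in (8) gives the stated bound on $\psi$.

Finally, define

$$
\hat A(\lambda)=\sup_x\Big\{\frac{1+2\lambda}{\psi''(x)}-\psi(x)\Big\}.
$$

By (3) and the choice $x=0$, we have $1+2\lambda\le\hat A(\lambda)\le A(\lambda)$. As a finite supremum of affine functions on $[0,\infty)$, $\hat A$ is convex and continuous. On a segment with comparator direction $v$, the second derivative of $\hat A(\lambda)+\psi(u)$ is a.e. at least

$$
\psi''(u)v^2\ge\frac{(1+2\lambda)v^2}{\hat A(\lambda)+\psi(u)}.
$$

So $\hat A+\psi$ is admissible, and Theorem 3 supplies the algorithm in (c). ∎

### A.6 Proof of Theorem 2

Choose $\lambda'\in(0,\lambda)$ and $\nu,\nu'$ such that

$$
\frac1{2+4\lambda'}<\nu<\nu'<\frac1{K^2}.
$$

Use Lemma A.1 at weight $\lambda'$. By part (ii) and the asymptotics of the Gaussian tail, we can fix a large $a$ and then a large $n$ with $\Pr[\sum_{t\le n}\xi_t\ge a\sqrt n]\ge e^{-\nu a^2}$.

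Concatenate $k$ independent copies of this block, and set $T=kn$ and $g_t=-\xi_t$. Applying part (i) conditionally to each block gives $\mathbb E\,\mathrm{Reg}_T(0,\lambda')\ge0$. Let $\mathcal E$ be the event that every block has sum at least $a\sqrt n$, so that $\Pr[\mathcal E]\ge e^{-\nu a^2k}$.

Put $u=e^{\nu'a^2k}$, $U=u\mathbf 1_{\mathcal E}$ and $\theta=1-\lambda'/\lambda$. On every sequence,

$$
\theta\,\mathrm{Reg}_T(U,0)+(1-\theta)\,\mathrm{Reg}_T(0,\lambda)=\mathrm{Reg}_T(0,\lambda')+\theta U\sum_{t\le T}\xi_t.
$$

Taking expectations,

$$
\frac{1-\theta}\theta\,\rho_T(0,\lambda)\ge\Pr[\mathcal E]\big(uka\sqrt n-\rho_T(u,0)\big)-c\sqrt T.
$$

As $k\to\infty$, the assumption gives $\rho_T(u,0)\le(K\sqrt{\nu'}+o(1))\,uka\sqrt n$. Since $K\sqrt{\nu'}<1$, we get $\rho_{kn}(0,\lambda)\ge e^{(\nu'-\nu)a^2k}$ for all large $k$. Monotonicity in $T$ covers the remaining horizons. ∎

## B Details on the extensions

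### B.1 Proof of Theorem 3: necessity

Suppose $P\le F$, and let $R\le P$ be the lower semicontinuous hull of $P$ on $\mathcal Z$. We use two standard facts [Roc70, Theorems 7.4, 10.2 and 20.5]. A finite convex function agrees with this hull on the relative interior of its domain. A finite, lower semicontinuous convex function on a polyhedron is continuous there.

Thus $R$ is continuous, convex and nonnegative. By Lemma 2.2, it satisfies (4) on segments in the relative interior of $\mathcal Z$.

Take any other segment with $v\ne0$, and shrink it slightly toward a relative interior point. On the shrunken segments, (4) implies

$$
r''\ge\frac{(1+2\lambda(s))\|v\|^2}{r}
$$

in the sense of distributions, where $\lambda(s)$ is the weight along the segment. The restrictions of $R$ converge uniformly as the shrinkage vanishes. Testing against nonnegative smooth functions and using Fatou's lemma, we obtain the same inequality on the original segment. Its absolutely continuous part is (4).

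It remains to show $R>0$. Suppose $r(0)=0$ at the start of a segment with $v\ne0$. Convexity gives $r(s)=O(s)$, so $r''(s)=\Omega(1/s)$ a.e. Then $r'(s)\to-\infty$ as $s\downarrow0$, which contradicts $r\ge0$. ∎

### B.2 Proof of Theorem 3: sufficiency

Let $R$ be admissible. Write $z=(u,\lambda)$ and $|z|=\|u\|+|\lambda|$, and fix $z^\circ\in\mathcal Z$. Let $Q\ge0$ be a finite, superlinear convex function, to be chosen in Step 3. With $\mathrm{Reg}_0=0$, define

$$
\Phi_t(z)=\sqrt t\,R(z)+t^{1/4}\lambda^2+Q(z),\qquad\Psi_t=\Phi_t-\mathrm{Reg}_{t-1}.
$$

In round $t$, the algorithm computes a minimizer $z_t=(x_t,\mu_t)$ of $\Psi_t$ over $\mathcal Z$ and predicts $x_t$. The function $\delta_t=\Phi_{t+1}-\Phi_t$ does not involve $Q$, and

$$
\Psi_{t+1}(z)-\Psi_t(z)=\delta_t(z)-\langle g_t,x_t-u\rangle-\lambda m_{t-1}.\tag{10}
$$

In Steps 1 and 2, we assume that $z_1,\ldots,z_{t+1}$ lie within a fixed distance $k$ of $z^\circ$. Asymptotic notation refers to $t\to\infty$. It may depend on $k$ and $R$, but is uniform over $Q$ and over the gradients.

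**Step 1: stability.** Let $\omega_t=|\mu_{t+1}-\mu_t|$, and put

$$
\eta_t=\frac{\max\{R(z_t),R(z_{t+1})\}}{1+2\min\{\mu_t,\mu_{t+1}\}},\qquad D_t=\frac{\sqrt t\,m_t^2}{2\eta_t}+t^{1/4}\omega_t^2.
$$

Parameterize the segment $[z_t,z_{t+1}]$ by $[0,1]$. By (4), both $\Psi_t$ and $\Psi_{t+1}$ have second derivative at least $2D_t$ along it. Optimality gives

$$
\Psi_t(z_{t+1})-\Psi_t(z_t)\ge D_t,\qquad\Psi_{t+1}(z_t)-\Psi_{t+1}(z_{t+1})\ge D_t.\tag{11}
$$

Add these inequalities, apply (10), and use $m_{t-1}\omega_t\le t^{1/4}\omega_t^2+t^{-1/4}m_{t-1}^2$. The result is

$$
\frac{\sqrt t\,m_t^2}{\eta_t}+t^{1/4}\omega_t^2\le m_t+t^{-1/4}m_{t-1}^2+|\delta_t(z_t)-\delta_t(z_{t+1})|.\tag{12}
$$

Here $\eta_t=\Theta(1)$, and the last term is $O(t^{-1/2})$. We use (12) three times.

- From $m_{t-1}=O(1)$, we get $m_t=O(t^{-3/8})$.
- Inserting this bound for $m_{t-1}$, we get $m_t=O(t^{-1/2})$ and $\omega_t=o(1)$.
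- By the uniform continuity of $R$ on bounded subsets of $\mathcal Z$, the last two terms of (12) are now $o(t^{-1/2})$. Hence $\sqrt t\,m_t\le\eta_t+o(1)$.

Uniform continuity also shows that both $\eta_{t-1}$ and $\eta_t$ equal $R(z_t)/(1+2\mu_t)+o(1)$.

**Step 2: one round.** By (10), (11) and the bound $D_t-m_t\ge-\eta_t/(2\sqrt t)$,

$$
\begin{aligned}
\min\Psi_{t+1}-\min\Psi_t&\ge D_t-m_t+\delta_t(z_{t+1})-\mu_{t+1}m_{t-1}\\
&\ge\frac{R(z_t)-(1+2\mu_t)\eta_t-o(1)}{2\sqrt t}\ge-o(t^{-1/2}).
\end{aligned}
$$

Thus there are integers $t_1<t_2<\cdots$, independent of $Q$ and of the gradients, with the following property. If $t\ge t_k$ and $z_1,\ldots,z_{t+1}$ lie within distance $k$ of $z^\circ$, then

$$
\min\Psi_{t+1}\ge\min\Psi_t-\frac1{k\sqrt t}.\tag{13}
$$

**Step 3: confining the iterates.** Take

$$
Q(z)=\sum_{k\ge1}c_k\big(|z-z^\circ|-k+1\big)_+,\qquad c_k\ge1.
$$

This is finite, convex and superlinear, and $Q(z^\circ)=0$. We claim that if $c_k$ is large enough, then $|z_t-z^\circ|\le k$ for all $t\le t_{k+1}$.

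Suppose the claim holds before round $t$. Then $\mathrm{Reg}_{t-1}$ is $2kt$-Lipschitz in $z$. If $L=|z_t-z^\circ|>k$, the inequality $\Psi_t(z_t)\le\Psi_t(z^\circ)$ implies

$$
\frac{c_kL}k\le Q(z_t)\le\Phi_t(z^\circ)+2ktL.
$$

Since $\Phi_t(z^\circ)$ does not depend on $Q$, a large enough $c_k$ rules this out for all $t\le t_{k+1}$. The claim follows by induction.

Now (13) applies whenever $t_k\le t<t_{k+1}$, and $\min\Psi_{t_1}$ is bounded below uniformly over the gradients. Summing gives $\min\Psi_{T+1}\ge-o(\sqrt T)$, again uniformly. For each fixed $z\in\mathcal Z$, we conclude that

$$
\rho_T(z)\le\Phi_{T+1}(z)+o(\sqrt T)=\sqrt T\,R(z)+o(\sqrt T).\qquad∎
$$

### B.3 Proof of Proposition 4

Let $n=\lfloor\sqrt{\lambda T/2}\rfloor\in[1,T]$. Run the algorithm with all weights zero, with $g_t=-1$ for $t\le n$, and with $g_t=0$ afterwards. Put $X=\max_{t\le n}|x_t|$.

For each $t<n$, the adversary could instead set $\lambda_t=\lambda T$ and use zero gradients from round $t+1$ on. This leaves $x_1,\ldots,x_{t+1}$ unchanged, so the guarantee implies $\lambda Tm_t\le nX+A(\lambda)\sqrt T$. Summing over $t<n$,

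$$
X\le\frac{n^2X+nA(\lambda)\sqrt T}{\lambda T}\le\frac X2+\frac{A(\lambda)}{\sqrt{2\lambda}}.
$$

Hence $X\le u/2$. On the original sequence, the regret against $u$ is at least $nu/2\ge u\sqrt{\lambda T}/6$. ∎

## C Details on LEA

### C.1 Proof of Theorem 5(a)

For $k,y\ge0$ and $u\in\Delta(d)$, define

$$
h(k)=\int_0^k\sqrt{\frac{\ell(\sqrt{1+s})}{1+s}}\,ds,\qquad f(y)=\int_0^yh(\log(1+s))\,ds,
$$

$$
\psi(u)=4\sum_i\pi_i\big[f(u_i/\pi_i)-f(1)\big].
$$

The function $f$ is convex, so $\psi\ge\psi(\pi)=0$ by Jensen's inequality.

**Step 1: properties of $h$.** The derivative $h'$ is positive, nonincreasing and at most 1. Let $x=\sqrt{1+k}$. Then $h'(k)=\kappa(H(x))$, and

$$
H(x)=(1+k)h'(k)\le1+h(k),\qquad h(k)\le2H(x).
$$

The second inequality uses the monotonicity of $\ell$. The first inequality, together with (7) and $A\ge1$, gives

$$
\big(A(\lambda)+h(k)\big)h'(k)\ge1+2\lambda.\tag{14}
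$$

**Step 2: verifying (3).** Let $k_i=\log(1+u_i/\pi_i)$. By Cauchy–Schwarz and (14),

$$
v^\top\nabla^2\psi(u)v=4\sum_i\frac{h'(k_i)v_i^2}{\pi_i+u_i}\ge\frac{4(1+2\lambda)\|v\|_1^2}{\sum_i(\pi_i+u_i)\big(A(\lambda)+h(k_i)\big)}.
$$

Integration by parts and $h'\le1$ give $(1+y)h(\log(1+y))\le f(y)+y$. Since $f(1)\le1\le A(\lambda)$, the denominator is at most

$$
2A(\lambda)+\tfrac14\psi(u)+f(1)+1\le4\big(A(\lambda)+\psi(u)\big).
$$

So (3) holds.

**Step 3: the size of $\psi$.** We have $f(y)\le yh(\log(1+y))$, and

$$
\sum_iu_ik_i=\mathrm{KL}(u\|\pi)+\sum_{i:u_i>0}u_i\log\Big(1+\frac{\pi_i}{u_i}\Big)\le\mathrm{KL}(u\|\pi)+1.
$$

Since $h$ is concave and increasing,

$$
\psi(u)\le4h\big(1+\mathrm{KL}(u\|\pi)\big)\le8H\Big(\sqrt{2+\mathrm{KL}(u\|\pi)}\Big).
$$

Lemma 2.1 now gives both bounds. ∎

### C.2 Proof of Theorem 5(b)

Fix $\lambda$. Let $\xi^{(1)},\ldots,\xi^{(d)}$ be independent sequences of length $T$ from Lemma A.1 at weight $\lambda/2$. Set $g_{t,i}=-\xi^{(i)}_t$ and $S_i=\sum_t\xi_t^{(i)}$. Apply part (i) to each coordinate, conditionally on the others. This shows that

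$$
L=\sum_t\langle g_t,x_t\rangle+\frac\lambda2\sum_{t<T}m_t
$$

has nonnegative expectation. If $i^*$ maximizes $S_i$, then

$$
\mathrm{Reg}_T(e_{i^*},0)+\mathrm{Reg}_T(\pi,\lambda)=2L+\max_iS_i+\sum_i\pi_iS_i.
$$

Take expectations, divide by $\sqrt T$ and apply part (ii). For independent standard normals $Z_1,\ldots,Z_d$, we obtain

$$
\max_iP(e_i,0)+A(\lambda)\ge\sqrt{1+\lambda}\;\mathbb E\max_iZ_i.
$$

For $d$ above an absolute constant, $\mathbb E\max_iZ_i\ge\sqrt{\log d}\ge3$. The right side is then at least $\frac23\sqrt{(1+2\lambda)\log d}$. Choose $\lambda$ with $C(\lambda)=\frac13\sqrt{\log d}$. This gives

$$
\max_iP(e_i,0)\ge H\Big(\tfrac13\sqrt{\log d}\Big)\ge\tfrac19H\big(\sqrt{\log d}\big),
$$

where the last step uses that $H(x)/x^2$ is nonincreasing. ∎
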